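\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P^0}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Affine Flows for Free Convolution\\ and a Characterization of the Burgers-Type Equations\\ of Dyson and Bru--Wishart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hydrodynamic limits of Dyson's Brownian motion model and of the Bru--Wishart process act affinely on $R$-transforms. We determine all semigroups with this property on the compactly supported probability measures on the line and on the half-line. We assume that, for each $n$, the first $n$ moments evolve autonomously and continuously, and that supports stay bounded on bounded time intervals. The result is a free analogue of the Kawazu--Watanabe theorem on branching processes with immigration. The generators are given by a L\'evy--Khintchine-type formula whose main parameter is a holomorphic function of two variables, and in general they are not differential operators. We also prove that a triangular linear system for the free cumulants generates such a semigroup as soon as it preserves probability measures, with locally bounded supports, for initial measures carried by at most two points. Up to affine drifts and a variance-dependent speed, the Dyson and Bru--Wishart flows are the only ones in the classification that have no jumps.
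\end{abstract}

\section{Introduction and results}

\subsection{Complex Burgers-type equations and affine flows}

Let $S$ be $\R$ or $\R_+=[0,\infty)$, and let $\cP(S)$ consist of the probability measures on $S$ with bounded support. We write $G_\mu(z)=\int\mu(dx)/(z-x)$ for the Cauchy transform and $R_\mu(z)=\sum_{n\ge1}\kappa_n(\mu)z^n$ for the $R$-transform. The free cumulants $\kappa_n$ are additive under the free convolution $\boxplus$.

In the hydrodynamic limit, Dyson's model and the Bru--Wishart process are governed by
\begin{equation}\label{burgers}
\partial_tG+\partial_z\big(\tfrac12G^2\big)=0
\qquad\text{and}\qquad
\partial_tG+\partial_z\big((\lambda-1)G+zG^2\big)=0,
\end{equation}
respectively. Endo, Katori and Sakuma \cite[Theorem~1.1]{EKS} solved the two initial-value problems in the form
\begin{equation}\label{EKS}
R_t(z)=R_0(z)+tz^2
\qquad\text{and}\qquad
R_t(z)=\frac1{1-tz}R_0\Big(\frac z{1-tz}\Big)+\frac{\lambda tz}{1-tz}.
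\end{equation}
The first evolution is free convolution with a fixed measure. The second is not, and yet it too is affine in $R_0$. We ask which evolutions of probability measures have this property.

A semigroup $(T_t)_{t\ge0}$ of maps of $\cP(S)$ into itself, with $T_0=\mathrm{id}$, is called an \emph{affine flow on $S$} if the following hold.
\begin{itemize}
\item[(F1)] $T_t(\mu\boxplus\nu)\boxplus T_t\delta_0=T_t\mu\boxplus T_t\nu$ for all $\mu$, $\nu$ and $t$.
\item[(F2)] For each $n$, the $n$-th moment of $T_t\mu$ is a jointly continuous function of $t$ and of the first $n$ moments of $\mu$.
\item[(F3)] For each $\mu$, the supports of $T_t\mu$ are uniformly bounded on bounded time intervals.
\end{itemize}

Condition (F1) is the free version of the branching property with immigration, which is familiar from the additivity of squared Bessel and Wishart processes \cite{SW,Bru}. The Markov processes on $\R_+$ with the classical property were determined by Kawazu and Watanabe \cite{KW}, and their theorem grew into the theory of affine processes \cite{DFS,CFMT}.

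In free probability, several individual operations are known to act affinely on $R$-transforms. They include free L\'evy evolutions \cite{BV}, convolution powers \cite{NS}, monotone convolution \cite{Mur}, and the subordination distributions of Lenczewski \cite{Len}, whose linearity was exploited by Nica \cite{Nica}. Free Wishart and Cox--Ingersoll--Ross processes are constructed in \cite{CDM,FPS}. Biane \cite{Bia} obtained a nonlinear L\'evy--Khintchine formula for a different class, the processes with free increments and homogeneous transition probabilities. We know of no earlier classification of affine flows.

It is convenient to put $F_\mu=1/G_\mu$ and to work with the Voiculescu transform
\[
\phi_\mu(w)=F_\mu^{\langle-1\rangle}(w)-w=wR_\mu(1/w)=\sum_{m\ge0}\kappa_{m+1}(\mu)w^{-m}.
\]
A \emph{triangular generator} is a map $\cA\phi=\cA0+L\phi$ of real formal power series in $1/w$, where $L$ is linear, acts term by term, and satisfies $Lw^{-m}=O(w^{-m})$. Thus $\partial_t\phi=\cA\phi$ is a system in which $\dot\kappa_n$ is an affine function of $\kappa_1,\dots,\kappa_n$. Every affine flow solves such a system (Lemma~\ref{gen}). The problem is to decide which systems preserve probability measures.

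\subsection{Results for the generators}

Let $\C^+$ be the upper half-plane, and put $x_-=\max(-x,0)$. Let $\cV$ be the class of functions $f=c+G_{\nu_f}$, where $c\in\R$ and $\nu_f$ is a finite positive measure with bounded support. Let $\cQ$ be the class of functions on $\C^+$ of the form
\begin{equation}\label{Q}
q(v)=c+bv+\int_\R e_x(v)\,\rho(dx),\qquad
e_x(v)=\frac1{v-x}+\frac{x+v}{1+x^2}=\frac{1+v^2}{(1+x^2)(v-x)},
\end{equation}
where $b,c\in\R$, $\rho\ge0$ and $\int(1+|x|)^{-3}\rho(dx)<\infty$. The boundary value of $\Im q$ is $-\pi\rho$, and $q(v)=o(|v|^2)$ along rays in $\C^+$. The class $\cQ$ contains every holomorphic $q$ with $\Im q\le0$. It also contains $v\log v$, for which $\rho=x_-\,dx$.

Let $\alpha,\chi,\gamma\in\cV$ with $\gamma(\infty)=0$, and let $D$ be holomorphic on $\C^+\times\C^+$. We say that $(\alpha,\chi,\gamma,D)$ is \emph{admissible for $S$} if the following hold.
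\begin{itemize}
\item[(A1)] For each $w\in\C^+$, the function $v\mapsto D(v,w)-\pi^{-1}(\Im\chi(w))\,v\log v$ belongs to $\cQ$.
\item[(A2)] There is $M<\infty$ such that, for all $\theta\ge1$,
\[
g_\theta(w):=D(\theta w,w)=b_\theta w+c_\theta+G_{\tau_\theta}(w)
\]
with $b_\theta,c_\theta\in\R$ and a finite positive measure $\tau_\theta$ on $[-M,M]$.
\item[(A3)] If $S=\R$, then $\chi$ is constant. If $S=\R_+$, then $\gamma=0$, the measures $\nu_\alpha,\nu_\chi,\tau_\theta$ are carried by $\R_+$, and
\[
\alpha(w)\ge0,\qquad g_\theta(w)\ge\theta w\chi(w),\qquad w<0,\quad\theta\ge1.
\]
\end{itemize}
Condition (A1) is automatic when $\Im D\le0$, that is, when $-D$ is a Pick function of two variables.

\begin{Theorem}\label{main}
Every affine flow on $S$ solves $\partial_t\phi=\cA\phi$ for a unique triangular generator $\cA$. For a triangular generator $\cA$, the following are equivalent.
\begin{enumerate}
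\item[(i)] $\cA$ generates an affine flow on $S$.
\item[(ii)] For each $\mu\in\cP(S)$ carried by at most two points, the solution starting from $\phi_\mu$ consists, for small $t\ge0$, of Voiculescu transforms of probability measures on $S$ with uniformly bounded supports.
\item[(iii)] There is a quadruple admissible for $S$ such that
\begin{equation}\label{LK}
\cA\phi(w)=\alpha(w)\big(1+\phi'(w)\big)+\kappa_1\chi(w)+\kappa_2\gamma(w)+\int_w^\infty D(v,w)\,\phi''(v)\,dv.
\end{equation}
Here $\phi=\kappa_1+\kappa_2/w+\cdots$, and the integral is taken along the ray $v=\theta w$, $\theta\ge1$.
\end{enumerate}
The quadruple in (iii) is unique.
\end{Theorem}

\begin{Remark}
The known examples are recovered from the identities
\begin{equation}\label{parts}
\int_w^\infty\phi''\,dv=-\phi'(w),\qquad\int_w^\infty v\phi''\,dv=\phi(w)-w\phi'(w)-\kappa_1.
\end{equation}
In the following list $h\in\cV$, and parameters that are not mentioned are zero.
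\begin{itemize}
\item Free L\'evy evolutions have $\alpha=D=h(w)$. Dyson's flow is the case $h=1/w$.
\item Monotone convolution by a semigroup has $\alpha=h$, and subordination has $D=h(w)$.
\item The powers $\mu^{\boxplus e^t}$ have $\chi=1$ and $D=v-w$.
\item The Bru--Wishart flow has $\alpha=\lambda$, $\chi=2/w$ and $D=\lambda-1+2v/w$.
\end{itemize}
In the last case (A3) reads $\lambda\ge1$. For $\lambda<1$, the initial measures in \eqref{EKS} therefore have to be restricted.
\end{Remark}

\begin{Remark}
The implication (ii)$\Rightarrow$(i) says that the Bernoulli and point-mass initial conditions, which serve as examples in \cite{EKS}, become a complete test family once arbitrary positions and weights are allowed. This resembles the characterization of real-rootedness preservers by their symbols \cite{BB}. See \cite{CJ} for links between that subject and free L\'evy processes. Our proof does not use polynomial approximations of measures.
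\end{Remark}

\subsection{Results for flows without jumps}

We say that an affine flow has \emph{no jumps} if $\int f\,dT_t\mu=\int f\,d\mu+o(t)$ as $t\downarrow0$, for every $\mu$ and every smooth $f$ that is locally constant near the support of $\mu$. In other words, no mass crosses a gap of the support at a positive rate.

\begin{Theorem}\label{nojump}
The affine flows without jumps are exactly those given by the following equations, in which $G$, $\kappa_1$, $\kappa_2$ refer to $T_t\mu$.
\begin{enumerate}
\item[(i)] On $\R$, with $b,c_0,c_1\in\R$ and $\sigma_0,\sigma_1\ge0$,
\[
\partial_tG+\partial_z\big\{(c_0+c_1\kappa_1+bz)G+\tfrac12(\sigma_0+\sigma_1\kappa_2)G^2\big\}=0.
\]
\item[(ii)] On $\R_+$, with $b\in\R$ and $c_0,c_1,\sigma\ge0$,
\[
\partial_tG+\partial_z\big\{(c_0+c_1\kappa_1+bz)G+\sigma zG^2\big\}=0.
\]
\end{enumerate}
\end{Theorem}

The nonlinear terms in \eqref{burgers} are thus singled out without reference to any particle system.

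\subsection{Applications}

All the kernels $D$ listed above are affine in $v$. The other kernels give flows of a different kind.

\begin{Proposition}\label{appl}\quad
\begin{enumerate}
\item[(i)] The generator \eqref{LK} is a differential operator of finite order, up to terms depending on finitely many cumulants, if and only if $D$ is affine in $v$.
\item[(ii)] For $\mu\in\cP(\R)$ and $t\ge0$, there is $\mu_t\in\cP(\R)$ with the same mean as $\mu$ and
\[
\phi_{\mu_t}'(w)=\phi_\mu'\big(\sqrt{w^2-2t}\,\big).
\]
\item[(iii)] The following system generates an affine flow on $\R$:
\[
\dot\kappa_1=\dot\kappa_2=0,\qquad
\dot\kappa_{n+2}=n(n-1)\kappa_n\int_0^1\frac{x^n}{1+x}\,dx,\quad n\ge1.
\]
\item[(iv)] The kernel $D=(v+w)/(v+w-1)$, with $\alpha=\chi=\gamma=0$, generates an affine flow on $\R_+$.
\end{enumerate}
\end{Proposition}

Section~\ref{prelim} reduces the problem to a condition at finitely supported measures and collects the analytic tools. Section~\ref{construct} constructs the flows. The main point there is the convexity of sums of largest eigenvalues. Section~\ref{proofs} recovers $D$ from the two-point measures, on which the generator solves an elliptic equation, and completes the proofs. Section~\ref{remarks} comments on the hypotheses.

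\section{Preliminaries}\label{prelim}

\subsection{From affine flows to a tangency condition}

\begin{Lemma}\label{gen}
Every affine flow solves $\partial_t\phi=\cA\phi$ for a unique triangular generator.
\end{Lemma}

\begin{proof}
The vectors $(\kappa_1,\dots,\kappa_n)(\mu)$ form an additive subsemigroup of $\R^n$ with nonempty interior. By (F1) and (F2), the first $n$ cumulants of $T_t\mu$ minus those of $T_t\delta_0$ define a continuous additive map on it. This map extends additively to $\R^n$. The extension is continuous on an open set, and hence linear. We obtain a continuous semigroup of affine maps of $\R^n$, which solves a unique affine differential equation. These equations are consistent as $n$ varies.
\end{proof}

Fix a triangular generator $\cA$. Its formal solution starting from $\phi_\mu$ defines linear functionals $\mu_t$ on polynomials. A dot denotes the derivative at $t=0$.

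Suppose that $\mu$ has finite support, and write $F=F_\mu=P/Q$ with $P$ and $Q$ coprime and monic. The zeros of $P$ are the atoms of $\mu$. The polynomial $W=P'Q-PQ'=Q^2F'$ is positive on $\R$. Differentiating $F_t(w+\phi_t(w))=w$, we find
\begin{equation}\label{Gdot}
\dot G=-G'\Psi=W\Psi/P^2,\qquad\text{where}\quad\Psi=(\cA\phi_\mu)\circ F.
\end{equation}
We say that $\cA$ is \emph{tangent at $\mu$} if the following hold.
\begin{itemize}
\item[(T1)] $W\Psi=\ell+G_\nu$, where $\ell$ is a real polynomial and $\nu$ is a finite positive measure on $S$ with bounded support.
\item[(T2)] If $S=\R_+$ and $\mu(\{0\})>0$, then $\Psi(0-)\ge0$.
\end{itemize}

\begin{Lemma}\label{tangent}\quad
\begin{enumerate}
\item[(i)] Let $\mu$ have finite support. If, for small $t$, the $\mu_t$ are probability measures on $S$ with uniformly bounded supports, then $\cA$ is tangent at $\mu$, with $\nu=\lim_{t\downarrow0}t^{-1}P^2\mu_t$.
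\item[(ii)] If $\cA$ is tangent at every finitely supported element of $\cP(S)$, then for all $\mu\in\cP(S)$ and $t\ge0$ the functional $\mu_t$ is given by a probability measure on $S$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Since $P^2\mu=0$, the moments of the positive measures $t^{-1}P^2\mu_t$ converge. So these measures converge weakly, and \eqref{Gdot} gives (T1). In the situation of (T2), the same argument applies to $P^2/x$. It gives $W\Psi=z(\tilde\ell+G_{\tilde\nu})$ with $\tilde\nu\ge0$ on $\R_+$, and this tends to $\tilde\nu(\{0\})\ge0$ as $z\uparrow0$.

(ii) Let $\mu$ have finite support, and let $f$ be a polynomial that is nonnegative on $S$ and vanishes at the atoms. We claim that $\dot\mu(f)\ge0$. This number is the coefficient of $1/z$ in $f\dot G$. Outside the situation of (T2), we have $f=P^2q$ with $q\ge0$ on $S$, and $\dot\mu(f)=\int q\,d\nu$. In the situation of (T2), we have $f=P^2q/x$ with $q\ge0$ on $\R_+$. Then $\int x^{-1}d\nu<\infty$, and
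\[
\dot\mu(f)=q(0)W(0)\Psi(0-)+\int q(x)x^{-1}\nu(dx)\ge0.
\]

Now fix an even $n$. Let $\mathcal M_n\subset\R^n$ be the closure of the convex set of moment vectors of $\cP(S)$. The first $n$ moments follow a polynomial vector field. By Nagumo's theorem \cite{Nag}, a closed convex set is invariant under a locally Lipschitz field if every affine function that is nonnegative on the set has nonnegative derivative at its zeros in the set. Here these affine functions are given by the polynomials $f$ of degree at most $n$ that are nonnegative on $S$.

By tightness, each point of $\mathcal M_n$ is the moment vector of a probability measure $\mu$ on $S$, with the $n$-th moment increased by some $c\ge0$. If $f\ne0$ annihilates this point, then $\mu$ is carried by the zeros of $f$, and either $c=0$ or $\deg f<n$. By triangularity the derivative is $\dot\mu(f)$, which is nonnegative. Hence every $\mathcal M_n$ is invariant, and the theorems of Hamburger and Stieltjes finish the proof.
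\end{proof}

\subsection{Boundary values and a degenerate elliptic equation}

A holomorphic function on $\C^+$ is \emph{tempered} if it is bounded by $C(|w|+1/\Im w)^k$, and similarly on $\C^+\times\C^+$. We use the following standard facts \cite{Hor,Vla}.
\begin{itemize}
\item A tempered function has a boundary value in the space $\cS'$ of tempered distributions. Pointwise convergence under a common bound implies convergence of the boundary values.
\item In one variable, the function is determined by its boundary value on an interval, and it extends by reflection wherever that value is real. If the value is real on all of $\R$, the function is a real polynomial whose degree is bounded in terms of $k$.
\item An element of $\cS'(\R^d)$ is the boundary value of a tempered function on $(\C^+)^d$ if and only if its Fourier transform is supported in $\R_+^d$.
\end{itemize}

For $y\in\R$ and $s>0$, put
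\[
\cH=s\partial_s^2+\partial_y^2,\qquad\Pi_s(y)=\frac{2s}{(y^2+4s)^{3/2}}.
\]
The function $\Pi_s$ is a probability density, and $\cH\Pi=0$. We write $\|\cdot\|_{-k}$ for the norm dual to the $k$-th Schwartz norm.

\begin{Lemma}\label{pde}
Let $\cH U=0$ on $\R\times(0,\infty)$ in the sense of distributions.
\begin{enumerate}
\item[(i)] If $U\ge0$, then $U=cs+\Pi_s*\rho$ for a unique $c\ge0$ and a unique measure $\rho\ge0$ with $\int(1+|x|)^{-3}\rho(dx)<\infty$. Moreover $U(\cdot,s)\to\rho$ vaguely as $s\downarrow0$.
\item[(ii)] Suppose that $s\mapsto U(\cdot,s)\in\cS'$ is continuous and $\|U(\cdot,s)\|_{-k}\le C(s+1/s)^k$. Then $U(\cdot,s)$ has a limit $U_0\in\cS'$ as $s\downarrow0$. There are $k'$, $C'$, $n_0$, depending only on $k$, such that $\|U(\cdot,s)\|_{-k'}\le C'C$ for $s\le1$ and
\[
\partial_y^nU=U_0*\Pi_s^{(n)},\qquad n\ge n_0.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Put $r=2\sqrt s$ and $V=r^{-1/2}U$. Then $r^2(V_{rr}+V_{yy})=\frac34V$, so $V$ is a nonnegative eigenfunction of the Laplacian on the hyperbolic plane. By Karpelevich's theorem \cite[Theorem~2.11]{Sul}, $V$ is the integral of the power $3/2$ of the Poisson kernel against a unique finite positive measure on $\R\cup\{\infty\}$. The point $\infty$ contributes the term $cs$.

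(ii) Integrating $U_{ss}=-U_{yy}/s$ twice in $s$ gains one power of $s$ near $0$, at the cost of two derivatives in $y$. Iteration gives the bound and the limit.

On $\{\xi\ne0\}$, both $\hat U$ and $\hat\Pi_s(\xi)=r|\xi|K_1(r|\xi|)$ solve $sX_{ss}=\xi^2X$, where $K_1$ is the modified Bessel function. Their Wronskian is independent of $s$. It tends to zero as $s\to\infty$, because $K_1$ decays exponentially. Hence $\hat U=\hat U_0\hat\Pi_s$ on $\{\xi\ne0\}$. For $n$ large in terms of $k$, the convolution $U_0*\Pi_s^{(n)}$ is defined, since $\Pi_s^{(n)}=O(|y|^{-n-3})$. It differs from $\partial_y^nU$ by a polynomial in $y$ of degree bounded in terms of $k$. Further differentiation removes this polynomial.
\end{proof}

\section{General solutions of the affine equations}\label{construct}

Throughout this section $\alpha,\chi,\gamma\in\cV$, $\gamma(\infty)=0$, and (A1) and (A2) hold. Condition (A3) is used only in Proposition~\ref{suff}.

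For $g(w)=bw+c+G_\tau(w)$ with $\tau\ge0$ on $[-M,M]$, a direct calculation gives
\begin{equation}\label{values}
|b|+\tau(\R)\le C_M\big(|\Im g(i)|+|\Im g(2i)|\big),\qquad
|c-\Re g(i)|+|c-\Re g(2i)|\le\tau(\R).
\end{equation}
So this class of functions is closed under pointwise limits, and $(b_\theta,c_\theta,\tau_\theta)$ is continuous in $\theta\ge1$.

\begin{Lemma}\label{growth}
For every compact $Y\subset\C^+$,
\[
\int_1^\infty\sup_{w\in Y}|D(it,w)|\,\frac{dt}{t^3}<\infty,\qquad
\int_1^\infty\big(|b_\theta|+|c_\theta|+\tau_\theta(\R)\big)\frac{d\theta}{\theta^3}<\infty.
\]
\end{Lemma}

\begin{proof}
Let $\rho_w$ be the measure that represents the function in (A1). For $t\ge1$, put
\[
H_t(w)=D(it,w)-tD(i,w)-\pi^{-1}t\log t\,\chi(w).
\]
This is holomorphic in $w$, and \eqref{Q} gives
\[
\Im H_t(w)=t(t^2-1)\int\frac{\rho_w(dx)}{(1+x^2)(t^2+x^2)}\ge0.
\]
Thus $H_t$ is a Pick function, and $|H_t(w)-\Re H_t(i)|\le C_Y\Im H_t(i)$ on $Y$. Put $h(t)=\Re D(it,i)$ and $\beta(t)=\Im H_t(i)+t(1+\log t)$. Then
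\[
\sup_{w\in Y}|D(it,w)-h(t)|\le C_Y'\beta(t),\qquad\int_1^\infty\beta(t)t^{-3}dt<\infty.
\]
Apply \eqref{values} to $g_\theta$. It follows that $|b_\theta|$, $\tau_\theta(\R)$, $|c_\theta-h(\theta)|$ and $|c_\theta-h(2\theta)|$ are all $O(\beta(\theta)+\beta(2\theta))$. Comparing the last two bounds and integrating, we get
\[
4\int_2^{2X}|h(t)|t^{-3}dt\le\int_1^X|h(t)|t^{-3}dt+C
\]
with $C$ independent of $X$. Hence $\int_1^\infty|h|t^{-3}dt<\infty$, and both assertions follow.
\end{proof}

Consequently \eqref{LK} defines a triangular generator. It satisfies $\cA0=\alpha$, $L1=\chi$ and, for $m\ge1$,
\begin{equation}\label{Lm}
Lw^{-m}=-m\alpha(w)w^{-m-1}+\mathbf 1_{(m=1)}\gamma(w)+m(m+1)w^{-m-1}\int_1^\infty g_\theta(w)\theta^{-m-2}d\theta.
\end{equation}

Let $\mu$ have $N$ atoms. Then
\[
F(z)=z-\kappa_1-\sum_{j=1}^{N-1}\frac{s_j}{z-y_j},\qquad s_j>0,\quad y_1>\dots>y_{N-1}.
\]
For real $v$, the solutions of $F(x)=v$ satisfy $x_1(v)>y_1>x_2(v)>\dots>y_{N-1}>x_N(v)$. They are the eigenvalues of the symmetric matrix with diagonal $(v+\kappa_1,y_1,\dots,y_{N-1})$ whose only other nonzero entries are the $\sqrt{s_j}$ in the first row and column. By Fan's maximum principle \cite{Fan}, the sums
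\[
E_k(v)=x_1(v)+\dots+x_k(v)
\]
are \emph{convex}. We set $E_0=0$, and note that $E_N=v+\kappa_1+\sum_jy_j$. For $k<N$, we have $x_k(v)\to y_k$ and $vx_k'(v)\to0$ as $v\to-\infty$. Integration by parts therefore gives
\begin{equation}\label{mean}
\int v_-E_{N-1}''(v)\,dv=\sum_{j<N}(x_j(0)-y_j)=\kappa_1-x_N(0).
\end{equation}

For $f$ holomorphic on $\C^+$ with $\int_1^\infty|f(it)|t^{-3}dt<\infty$, define
\[
I_f(z)=\int_z^{i\infty}f(F(\zeta))\,d\Big(\frac1{F'(\zeta)}\Big),\qquad z\in\C^+,
\]
where the path ends along the curve $F^{\langle-1\rangle}(it)$, $t\to\infty$. The integrand equals $d(f(F)/F')-f'(F)\,d\zeta$. Hence $I_f$ is single-valued, and $I_f+f(F)/F'$ is holomorphic on $\C^+$. Let $r_f$ be the real rational function that vanishes at $\infty$, has no real poles, and has the same principal parts in $\C^+$ as $I_f$.

\begin{Lemma}\label{convex}
Let $f\in\cQ$ have measure $\rho$, and let $\int_1^\infty|f(it)|t^{-3}dt<\infty$.
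\begin{enumerate}
\item[(i)] $\Im(I_f-r_f)\le0$ on $\C^+$.
\item[(ii)] If $f=v\log v$ and $\mu\in\cP(\R_+)$, then $\Im(I_f-r_f)\ge-\pi\kappa_1$.
\item[(iii)] If $N=2$ and $z_1,z_2$ are the two solutions of $F(z)=w$, then $\Im(I_f(z_1)+I_f(z_2))=-\pi\int E_1''\,d\rho$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Suppose first that $f$ is continuous up to $\R$ and is $O(1+|v|^{3/2})$. The form $d(1/F')$ is $O(|\zeta-y_j|)\,|d\zeta|$ at $y_j$ and $O(|\zeta|^{-3})\,|d\zeta|$ at infinity. So $I_f-r_f$ is bounded and continuous on the closed half-plane, and the path may be moved to the real axis. Since $1/F'(x_j(v))=x_j'(v)$, we obtain
\begin{equation}\label{bdry}
I_f(x_k(w))=\int_w^\infty fE_k''\,dv+\int_{-\infty}^wfE_{k-1}''\,dv,\qquad w\in\R.
\end{equation}
Convexity and the maximum principle give (i). For (iii), the sum $I_f(z_1)+I_f(z_2)$ does not depend on $w$, because $1/F'(z_1)+1/F'(z_2)=1$. By \eqref{bdry} it equals $\int fE_1''\,dv$.

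For (ii) we must show that
\[
J:=\int_w^\infty v_-E_k''\,dv+\int_{-\infty}^wv_-E_{k-1}''\,dv\le\kappa_1.
\]
As $J$ is constant for $w\ge0$, we may assume $w\le0$. For $k=N$ the bound follows from \eqref{mean}, since $E_N''=0$ and $x_N(0)\ge0$. For $k<N$, integration by parts gives
\[
J=E_k(0)-\sum_{j<k}y_j-x_k(w)+wx_k'(w)\le\sum_{j\le k}(x_j(0)-y_j)\le\kappa_1.
\]

Assertions (i) and (iii) extend to $f=e_x$, by replacing $1/(v-x)$ with $1/(v+i\varepsilon-x)$ and letting $\varepsilon\downarrow0$. For general $f$ we integrate against $\rho$. Fubini's theorem applies to the imaginary parts, for the following reason. On compact sets, $e_x=O((1+|x|)^{-3})$. On the end of the path, $d(1/F')=i\phi''(it)\,dt=(-2\kappa_2t^{-3}+O(t^{-4}))\,dt$, and
\[
\int_1^\infty\big(t^{-3}|\Im e_x(it)|+t^{-4}|e_x(it)|\big)dt\le C(1+|x|)^{-3}.\qedhere
\]
\end{proof}

We now continue $\Psi$ analytically. Put
\begin{equation}\label{Phi}
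\Phi(z,w)=\frac{\alpha(w)}{F'(z)}+\kappa_1\chi(w)+\kappa_2\gamma(w)+I_{D(\cdot,w)}(z).
\end{equation}
By Lemma~\ref{growth}, $W(z)\Phi(z,w)$ is holomorphic on $\C^+\times\C^+$. Since $1+\phi'(F)=1/F'$, we have $\Psi(z)=\Phi(z,F(z))$ when $F(z)=it$ with $t$ large. This formula continues $\Psi$ meromorphically to $\C^+$.

We also need a formula near the negative axis. The branch $x_N$ is holomorphic in a thin sector around that axis, and equals $w+\phi(w)$ for large $w$. In the upper half of the sector,
\begin{equation}\label{left}
\Psi(x_N(w))=\alpha(w)x_N'(w)+\kappa_1\chi(w)+\kappa_2\gamma(w)+w\int_1^\infty g_\theta(w)x_N''(\theta w)\,d\theta.
\end{equation}
Suppose that $\nu_\alpha,\nu_\chi,\nu_\gamma,\tau_\theta$ are carried by $\R_+$. Then \eqref{left} extends across $w<0$ and is real there. Write $D(v,w)=g_{v/w}(w)$ for $v\le w<0$. If also $x_N(0)=0$, then \eqref{mean} and $x_N''=-E_{N-1}''$ turn \eqref{left} into
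\begin{equation}\label{edge}
\Psi(x_N(w))=\alpha(w)x_N'(w)+\kappa_2\gamma(w)+\chi(w)\int_w^0|v|E_{N-1}''\,dv+\int_{-\infty}^w\big[D(v,w)-v\chi(w)\big]E_{N-1}''\,dv.
\end{equation}

\begin{Proposition}\label{suff}
If $(\alpha,\chi,\gamma,D)$ is admissible for $S$, then \eqref{LK} generates an affine flow on $S$.
\end{Proposition}

\begin{proof}
Let $\mu\in\cP(S)$ have finite support. By (A1), $D(\cdot,w)$ is the sum of an element of $\cQ$ and $\pi^{-1}(\Im\chi(w))v\log v$. The coefficient $\Im\chi(w)$ is nonpositive, and it is zero if $S=\R$. By Lemma~\ref{convex}(i) and (ii),
\[
\Im\big(I_{D(\cdot,w)}-r_{D(\cdot,w)}\big)\le-\kappa_1\Im\chi(w).
\]
Therefore
\begin{equation}\label{ineq}
\Im\Phi(z,w)\le\Im\big(\alpha(w)/F'(z)\big)+\Im r_{D(\cdot,w)}(z).
\end{equation}

For $0<\varepsilon<1$, the map $\omega_\varepsilon(w)=(w+i\varepsilon)/(1-i\varepsilon w)$ sends $\C^+$ into a compact subset of $\C^+$. Put $\Psi_\varepsilon(z)=\Phi(z,\omega_\varepsilon(F(z)))$. On $\R\cup\{\infty\}$ we have $1/F'\ge0$, and $r_{D(\cdot,w)}$ is real. So \eqref{ineq} gives $\limsup\Im\Psi_\varepsilon\le0$ at each point of $\R\cup\{\infty\}$. Let $r_\varepsilon$ be the real rational function, vanishing at $\infty$ and without real poles, that has the principal parts of $\Psi_\varepsilon$. The maximum principle yields $\Im(\Psi_\varepsilon-r_\varepsilon)\le0$.

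Let $\varepsilon\downarrow0$. We obtain $\Im(\Psi-r)\le0$, where $r$ is real rational and $Wr$ is a polynomial. Near infinity, $\Psi$ is a convergent real series in $1/z$. Hence $\Psi-r\in\cV$, and $W\Psi=\ell+G_\nu$ with $\nu\ge0$ of bounded support.

If $S=\R_+$, then \eqref{left} shows that $\nu$ does not charge $(-\infty,0)$. If moreover $\mu(\{0\})>0$, consider \eqref{edge}. Its first and last terms are nonnegative by (A3), its second term vanishes, and its third term is $O(|w|)$ as $w\uparrow0$. This proves (T2). By Lemma~\ref{tangent}(ii), the solution starting from any element of $\cP(S)$ is given by probability measures on $S$.

It remains to bound their supports. Split the integral in \eqref{Lm} at $\theta=2$ and use Lemma~\ref{growth}. This gives $X$ and $C$ such that $|w^mLw^{-m}|\le C(m+1)$ for $|w|\ge X$ and all $m\ge0$. So the coefficient of $w^{-j}$ in $Lw^{-m}$ is at most $C(m+1)X^{j-m}$ in modulus. For $\varrho\ge2X$, Gronwall's inequality shows that
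\[
Z_n(t)=1+\sum_{j\le n}|\kappa_{j+1}(t)|\varrho^{-j}
\qquad\text{satisfies}\qquad Z_n(t)\le Z_n(0)e^{C'(n+1)t}.
\]
For large $\varrho$, the numbers $Z_n(0)$ are bounded. Thus the cumulants, and hence the moments, grow at most exponentially in $n$, locally uniformly in $t$. This gives bounded supports and (F3). The semigroup law, (F1) and (F2) follow from the form of the system.
\end{proof}

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

The first assertion is Lemma~\ref{gen}. The implication (i)$\Rightarrow$(ii) is clear, and (iii)$\Rightarrow$(i) is Proposition~\ref{suff}.

For uniqueness, note that $\alpha=\cA0$ and $\chi=L1$. Formula \eqref{Lm} for $m\ge2$ determines $\theta\mapsto g_\theta(w)$ for large $w$, by the Weierstrass theorem in the variable $1/\theta$. So it determines $D$, and then $\gamma$.

Assume (ii) from now on. By Lemma~\ref{tangent}(i), $\cA$ is tangent at all measures with at most two atoms. Put $\alpha=\cA0$ and $\chi=L1$, and define $\cK$ on series without constant term by
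\[
\cA\phi=\alpha(1+\phi')+\kappa_1\chi+\cK(\phi-\kappa_1).
\]
Then $\cK w^{-m}=O(w^{-m})$. The exponent $k$ below may increase from line to line, but it depends only on $\cA$.

\medskip\noindent\emph{Step 1: point masses.}
Tangency at $\delta_a$ says that $\alpha+a\chi\in\cV$ for all $a\in S$, with a measure carried by $S-a$. Hence $\alpha\in\cV$, and $\chi$ is a real constant plus the Cauchy transform of a signed measure $\nu_\chi$ with $\nu_\alpha+a\nu_\chi\ge0$. If $S=\R$, letting $a\to\pm\infty$ gives $\nu_\chi=0$. If $S=\R_+$, letting $a\to\infty$ gives $\nu_\chi\ge0$, and letting $a\downarrow0$ shows that $\nu_\alpha$ and $\nu_\chi$ are carried by $\R_+$. In this case (T2) at $\delta_0$ gives $\alpha(0-)\ge0$. Since $\alpha$ is nonincreasing on $(-\infty,0)$, it is nonnegative there.

\medskip\noindent\emph{Step 2: two-point measures.}
For $y\in\R$ and $s>0$, put
\[
a=\tfrac12\big(\sqrt{y^2+4s}-y\big)=(\Pi_s*x_-)(y).
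\]
Define $\mu_{y,s}$ by
\[
w=F(z)=y+u-s/u,\qquad u=z-a-y.
\]
Its atoms are $0$ and $\sqrt{y^2+4s}$, so it belongs to $\cP(S)$ in both cases. We have $W=u^2+s$, $E_1''(v)=\Pi_s(v-y)$, and $\phi=a+\varphi$ with
\[
\varphi(w)=\tfrac12\big(\sqrt{(w-y)^2+4s}-(w-y)\big).
\]
Let $p_s(x)=2s(x^2+4s)^{-3/2}$ be the branch that is holomorphic off $[-2i\sqrt s,2i\sqrt s]$ and asymptotic to $2s/x^3$. Then $\varphi''(w)=p_s(w-y)$, and $p_s(x)=\pm\Pi_s(x)$ for $\pm x>0$. Differentiation shows that
\[
\cH a=0,\qquad\cH\varphi=0\quad\text{at fixed }w.
\]

The coefficient $\kappa_{m+1}(y,s)$ of $w^{-m}$ in $\varphi$ is a polynomial of degree at most $m$, equal to $sy^{m-1}+O(s^2)$. So the coefficient of $w^{-m}$ in $\cK\varphi$ is also a polynomial of degree at most $m$. By (T1), the series $\cK\varphi$ converges for each $(y,s)$. By Baire's theorem, its coefficients are bounded by $C^m$ on some square. Chebyshev's inequality for the growth of polynomials then gives such a bound on every bounded subset of $\C^2$. Thus $\cK\varphi$ is jointly holomorphic for bounded $(y,s)$ and large $w$, and it solves $\cH=0$. In particular, every series $\cK w^{-m}$ converges.

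Regard $\Psi$ as a function of $u$. After a translation of $\nu$, condition (T1) reads $(u^2+s)\Psi=\ell(u)+G_\nu(u)$ with $\deg\ell\le2$. The coefficients of $\ell$ and the moments of $\nu$ are polynomials in $(y,s,a)$. At $s=0$ we have $\Psi=(\alpha+y_-\chi)(y+u)$. By the method of moments, $\ell$ and $\nu$ depend continuously on $(y,s)\in\R\times[0,\infty)$. Partial fractions give
\begin{equation}\label{split}
\Psi=r(u)+c+\Gamma(u),\qquad r(u)=\frac{Au+B}{u^2+s},\qquad\Gamma(u)=\int\frac{\nu(dx)}{(x^2+s)(u-x)}.
\end{equation}
Here $A,B,c$ are real. They and $\nu(\R)$ are bounded by $C(1+|y|+s+1/s)^k$.

The equation $\cH\Psi=0$, taken at fixed $w$, persists on every branch. Indeed, in the coordinates $(u,y,s)$ the operator has rational coefficients with poles only at $u^2+s=0$. Pair $\cH\Psi$ with a test function of $(y,s)$. The result is holomorphic in $u\in\C^+$ off a compact segment of the imaginary axis, and it vanishes for large $u$. Hence it vanishes identically. The same equation holds for
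\[
\Lambda=\Psi-\alpha(w)\frac{u^2}{u^2+s}-a\chi(w),
\]
which is the continuation of $\cK\varphi$.

\medskip\noindent\emph{Step 3: definition of the kernel.}
For $w\in\C^+$, both roots $u_1,u_2$ of $y+u-s/u=w$ lie in $\C^+$, and $u_1u_2=-s$. Let $u_1$ be a root of larger modulus. Since $r(u_1)+r(u_2)=B/s$, the sum
\[
\Theta(w;y,s)=\Psi(u_1)+\Psi(u_2)=B/s+2c+\Gamma(u_1)+\Gamma(u_2)
\]
is holomorphic in $w\in\C^+$ and satisfies $\Im\Theta\le0$. It solves $\cH\Theta=0$. We have $\Im u_j=\Im w/(1+s/|u_j|^2)$ and $|u_j|\ge s/(|w-y|+\sqrt s)$, so
\[
|\Theta|\le C(1+|y|+s+1/s+|w|+1/\Im w)^k.
\]
By Lemma~\ref{pde}(ii), we may define
\begin{equation}\label{Ddef}
D(\cdot,w)=\lim_{s\downarrow0}\big(\Lambda(u_1)+\Lambda(u_2)\big)=\lim_{s\downarrow0}\big(\Theta-\alpha(w)-2a\chi(w)\big)\quad\text{in }\cS'(\R_y).
\end{equation}
The bounds in that lemma are uniform for $s\le1$ and tempered in $w$. Hence $D$ is a tempered holomorphic function of $w$ with values in $\cS'$, and the boundary values in $w$ converge in $\cS'(\R^2)$. We denote their limit by $D$ as well.

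By Lemma~\ref{pde}(i),
\begin{equation}\label{martin}
-\Im\Theta=\pi\big(c_ws+\Pi_s*\tilde\rho_w\big),\qquad c_w\ge0,\qquad
\pi\tilde\rho_w=-\Im\big[D(\cdot,w)+\alpha(w)+2y_-\chi(w)\big].
\end{equation}
We next bound $\tilde\rho_w$ from below. As $s\downarrow0$, we have $u_1\to w-y$, and $\nu$ tends to $x^2$ times the translate by $-y$ of $\nu_\alpha+y_-\nu_\chi$. Also $-\Im\Theta\ge-\Im\Gamma(u_1)$. Therefore
\[
\liminf_{s\downarrow0}(-\Im\Theta)\ge-\Im\big(\alpha(w)+y_-\chi(w)\big)
\]
whenever $y$ is not an atom of $\nu_\alpha+\nu_\chi$. Fatou's lemma in $y$ now shows that
\begin{equation}\label{rho}
\rho_w:=-\pi^{-1}\Im\big[D(\cdot,w)+y_-\chi(w)\big]\qquad\text{satisfies}\qquad0\le\rho_w\le\tilde\rho_w.
\end{equation}

\medskip\noindent\emph{Step 4: holomorphy in the first variable.}
Let $\psi$ be an entire function whose restriction to $\R$ has Fourier transform in $C_c^\infty(\R)$. Put $x=u-s/u=w-y$ and
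\[
f(u,s)=\int_\R\psi(y+x)\,\Lambda(u;y,s)\,dy.
\]
This function is holomorphic in $u\in\C^+$, apart from at most a simple pole at $i\sqrt s$. Regard it locally as a function of $(x,s)$. Integration by parts shows that $\partial_xf$ is obtained by applying $-\partial_y$, at fixed $w$, to $\Lambda$. Hence $(s\partial_s^2+\partial_x^2)f=0$.

We use three branches of $f$. The branch $f_0$ corresponds to $|u|>\sqrt s$, and is holomorphic for $x\in\C^+\setminus(0,2i\sqrt s]$. The branches $f_\pm$ correspond to $\pm\Re u>0$, and are holomorphic in the strip $0<\Im x<2\sqrt s$. In this strip, $f_\pm=f_0$ where $\pm\Re x>0$.

For $\Im x\le\min(1,\sqrt s)$, formula \eqref{split} gives
\[
|f_\pm|\le C_\psi(1+|x|+s+1/s+1/\Im x)^k.
\]
So Lemma~\ref{pde}(ii) applies to the boundary values of $f_\pm$. Let $d_\pm\in\cS'(\R)$ be their limits as $s\downarrow0$. By \eqref{Ddef}, the distribution $d=d_++d_-$ satisfies
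\begin{equation}\label{dD}
\langle d,g\rangle=\langle D(v,w),\,g(w-v)\psi(w)\rangle,\qquad g\in\cS(\R).
\end{equation}
Near a real point $x\ne0$ and for small $s$, the outer branch satisfies $|\Lambda|\le C(1+|y|)^k/\Im x$. It tends to zero pointwise, by the continuity at $s=0$ noted in Step~2. Thus $d_+$ is supported in $(-\infty,0]$, and $d_-$ is supported in $[0,\infty)$.

Take $n$ large, independently of $\psi$. By Lemma~\ref{pde}(ii) and these support properties,
\[
\partial_x^nf_0=d_\pm*\Pi_s^{(n)}=\pm\,d_\pm*p_s^{(n)}\qquad\text{on the half-line }\pm x>0.
\]
The last expression is holomorphic on $\{\pm\Re x>0\}\cup\{\Im x>2\sqrt s\}$. By analytic continuation,
\begin{equation}\label{glue}
\partial_x^nf_0=d_+*p_s^{(n)}=-d_-*p_s^{(n)},\qquad\Im x>2\sqrt s.
\end{equation}
In particular $d*p_s^{(n)}=0$ there. Dividing by $s$ and letting $s\downarrow0$, we get $\langle d(\xi),(x-\xi)^{-n-3}\rangle=0$ for all $x\in\C^+$. This means that $\hat d$ vanishes on $(0,\infty)$.

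Since $\psi$ is arbitrary, \eqref{dD} shows that $\hat D$ vanishes where the frequency dual to $v$ is negative. It also vanishes where the frequency dual to $w$ is negative, by Step~3. Hence $D$ is the boundary value of a tempered holomorphic function $D(v,w)$ on $\C^+\times\C^+$.

It follows that $d$ is the entire function $d(\xi)=\int\psi(w)D(w-\xi,w)\,dw$, the integral being taken over any horizontal line above $0$ and $\xi$. It is $O((1+|\xi|)^k)$ for $\Im\xi\le0$. The support properties give
\[
d_+=d\,\mathbf 1_{(-\infty,0)}+\sum_jc_j\delta^{(j)}
\]
with a finite sum. Put $x=2i\sqrt s+i\varepsilon$ in \eqref{glue} and let $\varepsilon\downarrow0$. The left side is $O(\varepsilon^{-n-1/2})$, because the pole of $f$ is at most simple and $x-2i\sqrt s=(u-i\sqrt s)^2/u$. The convolution of $d\,\mathbf 1_{(-\infty,0)}$ with $p_s^{(n)}$ is also $O(\varepsilon^{-n-1/2})$. On the other hand, $p_s^{(n+j)}(x)$ has exact order $\varepsilon^{-n-j-3/2}$. Hence all the $c_j$ vanish.

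Rotating the path of integration in \eqref{glue}, we obtain $\partial_x^nf_0=\int_0^{i\infty}d(-\zeta)p_s^{(n)}(x+\zeta)\,d\zeta$. For fixed $x$, the functions $\psi(\cdot+x)$ are dense in $\cS(\R)$. Therefore
\[
(-\partial_y)^n\cK\varphi(w)=\int_w^{w+i\infty}D(v,w)\,p_s^{(n)}(v-y)\,dv
\]
for bounded $(y,s)$ and large $\Im w$. Divide by $s$, let $s\downarrow0$, set $y=0$, and turn the path into a ray. With $g_\theta(w)=D(\theta w,w)$, the result is
\begin{equation}\label{Km}
\cK w^{-m}=m(m+1)w^{-m-1}\int_1^\infty g_\theta(w)\theta^{-m-2}d\theta\qquad\text{for all sufficiently large }m.
\end{equation}

\medskip\noindent\emph{Step 5: conditions (A1) and (A2).}
Letting $w$ tend to $\R$ in \eqref{rho}, we get $\Im D\le\pi v_-\,dv\,\nu_\chi(dw)$ on $\R^2$. The right side vanishes on $\{v>\theta w\}$, because $\nu_\chi$ is carried by $\R_+$. So for a test function $\eta\ge0$ supported in $(0,\infty)$, the boundary value of $\int\eta(h)D(\theta w+h,w)\,dh$ has nonpositive imaginary part. Let $\eta$ tend to $\delta_0$. We find that the boundary value of $\Im g_\theta$ is $-\pi\tau_\theta$, where $\tau_\theta\ge0$ depends continuously on $\theta$.

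Fix one large $m$. By \eqref{Km}, the function $\int_1^\infty g_\theta\theta^{-m-2}d\theta$ is real on the real axis outside some interval $[-M,M]$. By positivity and continuity, every $\tau_\theta$ with $\theta\ge1$ is carried by $[-M,M]$. Hence $g_\theta-G_{\tau_\theta}$ is a real polynomial of degree at most $k$. Its coefficients are continuous in $\theta$ and grow at most polynomially, as does $\tau_\theta(\R)$. Since $\cK w^{-m}=O(w^{-m})$, each coefficient of order at least $2$ is orthogonal to $\theta^{-m-2}$ on $[1,\infty)$ for all large $m$. So these coefficients vanish, which proves (A2).

By \eqref{rho}, the function
\[
v\longmapsto D(v,w)-\pi^{-1}(\Im\chi(w))\,v\log v-\int e_x(v)\rho_w(dx)
\]
is tempered and has real boundary values. It is therefore a real polynomial, of degree bounded independently of $w$. Suppose that the largest degree that occurs is $j\ge2$, and let $c(w)\in\R$ be the coefficient of $v^j$. Then $\theta^{-j}g_\theta(w)\to c(w)w^j$ as $\theta\to\infty$. By \eqref{values}, this limit is holomorphic and $O(w)$ at infinity. So $c$ is real and holomorphic, hence constant, and hence zero. This contradiction proves (A1).

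\medskip\noindent\emph{Step 6: the lower-order terms.}
Let $\cA^0$ be the generator \eqref{LK} associated with $(\alpha,\chi,0,D)$, and let $\Psi^0$ and $\Theta^0$ be the corresponding functions, continued by \eqref{Phi}. By \eqref{Lm} and \eqref{Km},
\[
\cA\phi-\cA^0\phi=\sum_{m=1}^{m_0}\kappa_{m+1}\gamma_m(w)
\]
for some $m_0$ and some convergent real series $\gamma_m=O(w^{-m})$.

On the outer branch, $\Psi-\Psi^0$ is holomorphic for $\Im w>2\sqrt s$. The polynomials $\kappa_{m+1}(y,s)$ are linearly independent, and $s$ may be taken arbitrarily small. So each $\gamma_m$ continues holomorphically to $\C^+$, and
\[
\Theta-\Theta^0=2\sum_m\kappa_{m+1}(y,s)\gamma_m(w).
\]
By \eqref{Phi} and Lemma~\ref{convex}(iii),
\[
\Im\Theta^0=\Im(\alpha+2a\chi)+\Pi_s*\Im D(\cdot,w)=-\pi\,\Pi_s*\tilde\rho_w.
\]
Comparison with \eqref{martin} gives $2\sum_m\kappa_{m+1}(y,s)\Im\gamma_m(w)=-\pi c_ws$. As $\kappa_2=s$, we conclude that $\gamma_m=0$ for $m\ge2$, and that $\gamma:=\gamma_1$ satisfies $\Im\gamma=-\pi c_w/2\le0$. Thus $\gamma\in\cV$, $\gamma(\infty)=0$, and \eqref{LK} holds. For $S=\R$, the proof is complete.

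\medskip\noindent\emph{Step 7: the half-line.}
Let $S=\R_+$. By (T1), the left side of \eqref{left} for $\mu_{y,s}$ is real on $w<0$. Taking imaginary parts of boundary values, we find that
\[
s\,\nu_\gamma(dw)+\int_1^\infty|w|\,\Pi_s(\theta w-y)\,\tau_\theta(dw)\,d\theta=0\qquad\text{on }(-\infty,0).
\]
Hence $\nu_\gamma$ and all the $\tau_\theta$ are carried by $\R_+$, and \eqref{edge} is available.

For $w\le0$, let $u(w)$ be the negative root of $y+u-s/u=w$. The point $u(0)$ corresponds to $z=0$, and $\Gamma$ is nonincreasing to its left. Thus (T2) and \eqref{split} give
\begin{equation}\label{lower}
\Psi(u(w))\ge r(u(w))-r(u(0))\ge-C\big(|A|s^{-1}+|B|s^{-3/2}\big)\,|u(w)-u(0)|,\qquad w<0.
\end{equation}
The constants $A$ and $B$ can be read off from the pole of \eqref{Phi} at $u=i\sqrt s$:
\[
Ai\sqrt s+B=-s\,(\alpha-g_1)\big(y+2i\sqrt s\big).
\]

First fix $w<0$, take $y=0$, and let $s\to\infty$. Then $A=O(s)$, $B=O(s^{3/2})$ and $|u(w)-u(0)|\le|w|$. So \eqref{lower} bounds $\Psi(u(w))$ from below. By \eqref{edge} and dominated convergence, $\Psi(u(w))/s\to\gamma(w)$. Hence $G_{\nu_\gamma}(w)=\gamma(w)\ge0$, which forces $\gamma=0$.

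Next fix $y<w<0$, and let $s\downarrow0$. Since $\alpha-g_1$ is holomorphic at $y$, we have $A=O(\sqrt s)$ and $B=O(s)$. Moreover $u(w)$ and $u(0)$ are $O(s)$. So the right side of \eqref{lower} tends to zero. By \eqref{edge}, the left side tends to $D(y,w)-y\chi(w)$, which is therefore nonnegative. This is the remaining inequality in (A3) for $\theta>1$, and the case $\theta=1$ follows by continuity. \qed

\subsection{Proof of Theorem \ref{nojump}}

Suppose that the flow has no jumps, and let $\mu$ have finite support. Testing with functions that vanish near the atoms, we see that $\nu=\lim t^{-1}P^2T_t\mu$ is carried by the atoms. So $\dot G$ is rational, with poles of order at most three at the atoms and no other poles.

Its residues vanish. Indeed, let $f$ equal $1$ near one atom and $0$ near the others. Let $\tilde f$ be a polynomial that agrees with $f$ to second order at all the atoms. Then
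\[
t^{-1}\int(\tilde f-f)\,dT_t\mu\longrightarrow\int(\tilde f-f)P^{-2}\,d\nu=0.
\]
So $\dot\mu(\tilde f)=0$, and $\dot\mu(\tilde f)$ is the residue at the chosen atom. Since $\dot G\,dz=\Psi w^{-2}dw$, the coefficient of $w$ in the Laurent expansion of $\Psi(x_j(w))$ at $w=0$ is zero for every $j$.

Point masses now give $\alpha=\alpha_0+\alpha_1/w$ and $\chi=\chi_0+\chi_1/w$. For $\mu_{y,s}$, the function $\Theta$ is a real linear combination of $1$ and $1/w$, because $\nu$ is carried by the two preimages of $w=0$. By \eqref{martin} and Step~6, $\gamma=\sigma_1/w$ with $\sigma_1\ge0$. By \eqref{Ddef}, $D=D_0(v)+D_1(v)/w$, where $D_0$ and $D_1$ are tempered and have real boundary values. They are thus real polynomials, and (A1) bounds their degrees by one:
\[
D=d_0+bv+\frac{d_1+2\sigma v}{w}.
\]
By \eqref{parts}, on each branch $z=x(w)$ we have
\[
\Psi=\alpha x'+\kappa_1\chi+\kappa_2\gamma+\Big(d_0+\frac{d_1}w\Big)(1-x')+\Big(b+\frac{2\sigma}w\Big)(x-wx'-\kappa_1).
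\]
The coefficient of $w$ is $(\alpha_0-d_0-\sigma)x''(0)+\frac12(\alpha_1-d_1)x'''(0)$. On the branch $x_1$ of $\mu_{y,s}$, the functions $x''(0)=\Pi_s(y)$ and $x'''(0)=-\Pi_s'(y)$ are linearly independent. Hence $\alpha_0=d_0+\sigma$ and $\alpha_1=d_1$. Condition (A1) says that
\[
d_1+2\sigma v+\chi_1v_-\ge0,\qquad v\in\R.
\]

If $S=\R$, then $\chi_1=0$, and so $\sigma=0$ and $d_1\ge0$. If $S=\R_+$, then (A3) gives $\alpha_1=d_1=0$ and $\sigma_1=0$, and the last display gives $0\le2\sigma\le\chi_1$. Condition (A3) also requires
\[
d_0+(b-\chi_0)\theta w+(2\sigma-\chi_1)\theta\ge0,\qquad w<0,\quad\theta\ge1.
\]
This forces $\chi_1=2\sigma$, $d_0\ge0$ and $\chi_0\ge b$. In both cases, substitute $\Psi$ into $\dot G=-G'\Psi$ and use $x'=1/F'$ and $G'/F'=-G^2$. We obtain the stated equations, with $c_0=d_0$, $c_1=\chi_0-b$ and $\sigma_0=d_1$.

Conversely, the quadruples just found are admissible, so the equations define affine flows. For polynomials $f$ they read
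\[
\frac d{dt}\int f\,d\mu_t=\int(c_0+c_1\kappa_1+bx)f'\,d\mu_t+\iint\frac{h(x)-h(x')}{x-x'}\,\mu_t(dx)\mu_t(dx'),
\]
where $h=\frac12(\sigma_0+\sigma_1\kappa_2)f'$ in case (i) and $h=\sigma xf'$ in case (ii). By (F3) and approximation in $C^2$, this identity holds for smooth $f$. Its right side is continuous in $t$, and it vanishes at $t=0$ if $f'=0$ near the support of $\mu$. So the flows have no jumps. \qed

\subsection{Proof of Proposition \ref{appl}}

(i) If $D$ is affine in $v$, use \eqref{parts}. Conversely, suppose that the generator is a differential operator up to terms depending on finitely many cumulants. Fix a large $w\in\C^+$. By \eqref{Lm}, the quantity $m(m+1)\int_1^\infty g_\theta(w)\theta^{-m-2}d\theta$ is a polynomial in $m$ for large $m$. It is $o(m^2)$, so the integral is a linear combination of $1/m$ and $1/(m+1)$. Hence $g_\theta(w)$ is affine in $\theta$, and $D$ is affine in $v$ by analytic continuation.

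(ii) Take $D=1/v$ and $\alpha=\chi=\gamma=0$. Then $\Im D\le0$ and $g_\theta=1/(\theta w)$, so the quadruple is admissible for $\R$. The mean is constant, and differentiating \eqref{LK} gives $\partial_t\phi'=-\phi''/w$. The stated formula solves this triangular system.

(iii) Take $D=1/(v+w)$ and $\alpha=\chi=\gamma=0$. This is admissible for $\R$ in the same way, and \eqref{Lm} gives the stated system.

(iv) Here $D=1+1/(v+w-1)$ has negative imaginary part. The function $g_\theta$ has a single pole, at $1/(1+\theta)$, and is positive for $w<0$. So (A1)--(A3) hold. \qed

\section{Concluding remarks}\label{remarks}

1. Condition (F2) does not follow from the other hypotheses. The maps $\mu\mapsto\mu\boxplus\delta_{t\kappa_3(\mu)}$ form a semigroup on $\cP(\R)$ that satisfies (F1) and (F3) but not (F2). We have not classified such flows, nor flows on measures with unbounded support.

2. Theorem~\ref{main} concerns semigroups. Two maps that satisfy (F1) can be convolved to give a third, so a classification of the individual maps is a separate problem.

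3. For $\lambda<1$, the Bru--Wishart flow acts naturally on measures with an atom of mass at least $1-\lambda$ at the origin. This set is not closed under $\boxplus$, and it lies outside our framework. It would be interesting to know which of the flows in Theorem~\ref{main} have similar extensions, and which arise as hydrodynamic limits of matrix-valued processes.

\end{document}
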